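# Why do full-sum alignment scores follow a Gumbel law?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local alignment scores that sum over all gapped alignments have very regular statistics in simulations. Yu and Hwa (2001) predicted that their hybrid score follows a Gumbel law with parameter $\lambda=1$. Eddy (2008) conjectured that the Forward score has an exponential tail with the same parameter. We prove both statements for independent random sequences and position-independent log-odds weights. The gap probabilities are fixed and need not be small. We identify the constants and show that the Forward sum has a stable limit law of index one. The Viterbi score, in contrast, has a strictly larger tail exponent. One step of the proofs reduces full sums to alignment counts, the method by which Zeyer, Schlüter and Ney explained the peaky behavior of CTC.

## 1 Introduction

A sequence database search has to decide whether a score could have arisen by chance. For scores that sum over gapped alignments, simulations give a simple answer: the tail decays like $e^{-x}$, whatever the gap probabilities. Significance estimates in tools such as HMMER rely on this observation. We know of no proof of it.

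We give a proof for two independent sequences of lengths $m$ and $n$. Let $F$ be the total weight of all local alignments, and let $H$ be the largest total weight of the alignments ending at one place. We find constants $I,K>0$ such that

$$P(\log F>x)\sim \frac{mn}{I}e^{-x},\qquad P\big(\log H\le \log(Kmn)+y\big)\to \exp(-e^{-y}).$$

The precise statements are Theorems 6.6 and 7.1.

One step draws on the analysis of connectionist temporal classification (CTC) by Zeyer et al. (2021). They observe that uninformative emissions cancel from a full sum and leave a count of alignments. One label can dominate through this count. In their examples, dividing by the model's own label prior removes the dominance.

Log-odds weights contain a similar normalization. After division by the priors, every alignment that avoids a true match is worth only its count on average. This keeps high scores local. We use their counting observation on a long run of one label, where the full sum is again a count, which we can evaluate. Such runs change the score by arbitrarily small amounts, and so they remove the lattice oscillations of the gapless theory.

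## 2 Related Work

Without gaps, the Gumbel law for the best alignment is due to Karlin and Altschul (1990) and Dembo et al. (1994). Siegmund and Yakir (2000) obtain sharp tails with gaps when the cost of opening a gap grows with the score. For fixed gap costs, the rigorous results we know are upper bounds or hold on the logarithmic scale (Arratia and Waterman, 1994; Zhang, 1995; Chan, 2003; Grossmann and Yakir, 2004).

Full-sum local scores go back to Bucher and Hofmann (1996). Yu and Hwa (2001) derived $\lambda=1$ heuristically from conservation of probability and tested it numerically. Eddy (2008) conjectured the same value, which is $\log 2$ for scores in bits, for the Forward and Viterbi scores of profile HMMs. Frith (2024) studies a related full-sum score. For one sequence without gaps, the tail is covered by Kesten (1973) and Goldie (1991).

Several of our tools are borrowed. The change of measure, and the form of $K$ as an expected ratio of a maximum to a sum, follow Siegmund and Yakir (2000). Jeong and Pernice (2026) proved the analogue of $I>0$ for subsequence embeddings. Our proof of that step combines coarse correlations, as in their work and in Daskalakis and Roch (2013), with a finite-size criterion of the kind used for polymers by Lacoin (2010). The meeting argument in Lemma 4.5 follows Giacomin and Toninelli (2006). Lemma 6.5 uses smoothing as in Stone (1965) and conditioning as in Dobrushin and Tirozzi (1977).

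## 3 Definition of Full-Sum Scores

**Preliminaries 3.1.** Let $S$ be a finite label set and $h$ a strictly positive distribution on $S\times S$. Its marginals $f$ and $g$ are the *label priors*. We assume $h\ne f\otimes g$. The odds $W(a,b)=h(a,b)/(f(a)g(b))$ have minimum $W_->0$ and maximum $W_+>1$, and

$$\sum_a f(a)W(a,b)=1,\qquad \sum_b g(b)W(a,b)=1.\tag{1}$$

Under $P$, the labels $X_i\sim f$ and $Y_j\sim g$, for $i,j\in\mathbb Z$, are independent. A *cell* $v=(i,j)$ has row $i$, column $j$ and odds $W(v)=W(X_i,Y_j)$. We write $|v|$ for the $\ell^1$ norm and $(u,v]$ for a half-open rectangle of cells.

The *step law* $\rho$ is a distribution on $\mathbb N^2$, where $\mathbb N=\{1,2,\dots\}$. We assume that it has an exponential moment and is positive at $(1,1)$, $(1,2)$ and $(2,1)$. The *end weight* $\kappa:\mathbb Z_{\ge0}^2\to[0,1]$ decays exponentially and has $\kappa(0)=1$. Constants $c,C>0$ may depend on the model and may change from line to line.

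**Definition 3.2 (Alignment).** An *alignment* $\gamma=(\gamma_0,\dots,\gamma_k)$, with $k\ge0$, is a sequence of cells that increases strictly in both coordinates. Its *span* is $|\gamma_k-\gamma_0|$. Its *weight* is $\rho(\gamma)W(\gamma)$, where

$$\rho(\gamma)=\prod_{t=1}^k\rho(\gamma_t-\gamma_{t-1}),\qquad W(\gamma)=\prod_{t=0}^kW(\gamma_t).$$

**Definition 3.3 (Scores).** In the table $\{1,\dots,m\}\times\{1,\dots,n\}$, let $Z_v$ be the total weight of the alignments ending at $v$. Put $Z_v=0$ outside the table. With $v$ and $\gamma$ in the table, define

$$F=\sum_vZ_v,\qquad H=\max_v\sum_z\kappa(z)Z_{v-z},\qquad V=\max_\gamma\rho(\gamma)W(\gamma).$$

Their logarithms are the *Forward*, *hybrid* and *Viterbi* scores. The end weight lets an alignment stop inside a gap. Note that $H\le F$.

**Example 3.4.** Affine gaps correspond to $\rho(1,1)\propto1$ and $\rho(1+d,1)=\rho(1,1+d)\propto\mu\nu^{d-1}$, for any $\mu>0$ and $0<\nu<1$. Normalizing $\rho$ gives the conservation condition of Yu and Hwa. For one sequence without gaps, the analogue of $F$ is the full sum over the CTC topology $\mathtt B^*\mathtt a^+\mathtt B^*$, divided by the weight of the all-blank path.

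**Definition 3.5 (Alignment count).** The *count* of a set of alignments is the sum of $\rho(\gamma)$ over the set.

**Remark 3.6.** Counts do not depend on the labels, and they can be read off the random walk with step law $\rho$. The alignments between two given cells have count at most $1$. Those with $k$ steps and one given end have count $1$. Hence those with span less than $d$ and one given end have count at most $d$, for $d\ge1$.

By (1), $E[W(\gamma)\mid X]=E[W(\gamma)\mid Y]=1$. In an $\ell\times\ell$ table this gives

$$E[F\mid X]=E[F\mid Y]\le\ell^3.\tag{2}$$

**Definition 3.7 (Planting).** For an alignment $\tau$, let $P_\tau$ have density $W(\tau)$ with respect to $P$. Under $P_\tau$, the label pairs on $\tau$ are independent with law $h$, and all other labels are drawn independently from the priors.

If $N$ is the total weight of a finite set $\Gamma$ of alignments, then for every $\Phi\ge0$,

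$$E[N\Phi]=\sum_{\tau\in\Gamma}\rho(\tau)E_\tau[\Phi].\tag{3}$$

The odds still cancel after planting, even for alignments that run right beside $\tau$.

**Lemma 3.8 (Cancellation).** *Let $R=R_1\times R_2$ be a rectangle, possibly empty. Suppose that every cell of $\tau$ lies in $R$, or precedes all of $R$ in both coordinates, or follows all of $R$ in both coordinates. If $\gamma$ has no cell in $\tau\cup R$, then*

$$E_\tau[W(\gamma)\mid X_{R_1},Y_{R_2}]=1.$$

*Proof.* Call the labels that we condition on *frozen*. Let $(i,j)$ be the last cell of $\gamma$. Suppose that $R$ is empty, or $i>\max R_1$, or $j>\max R_2$. Call $X_i$ *free* if it is not frozen and $\tau$ contains no $(i,j')$ with $j'\le j$. Define this symmetrically for $Y_j$.

One of the two labels is free. If neither were frozen and neither were free, $\tau$ would contain $(i,j')$ and $(i',j)$ with $j'<j$ and $i'<i$, which is impossible. If $Y_j$ is frozen, then $i>\max R_1$. Any partner of $X_i$ then lies beyond $R_2$, so $X_i$ is free. The case of frozen $X_i$ is symmetric.

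A free label has its prior law. It is independent of the frozen labels and the other labels in $W(\gamma)$. By (1), averaging over it removes the last factor of $W(\gamma)$.

In the same way we can remove the first cell if its row precedes $R_1$ or its column precedes $R_2$. When neither removal applies, all remaining cells lie in $R$, so none remain. ∎

## 4 Behavior near a Planted Alignment

**Preliminaries 4.1.** Under $\bar P$, let $(\tau_t)_{t\in\mathbb Z}$ be a walk with step law $\rho$ and $\tau_0=0$, and plant it. *Segment* $t$ consists of the step $\tau_t-\tau_{t-1}$ and the labels of the rows and columns of $(\tau_{t-1},\tau_t]$. The segments are i.i.d.

Let $Z(i,j)$ be the total weight of the alignments from $\tau_i$ to $\tau_j$, divided by $W(\tau_i)$. It is a function of segments $i+1,\dots,j$. For $i\le t\le j$,

$$Z(i,j)\ge Z(i,t)Z(t,j),\qquad \prod_{s=i+1}^{j}W_-\rho(\tau_s-\tau_{s-1})\le Z(i,j)\le W_+^{|\tau_j-\tau_i|}.\tag{4}$$

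**Lemma 4.2 (Information rate).** *The limit $I=\lim_k k^{-1}\bar E\log Z(0,k)$ lies in $(0,\infty)$. There is $\varepsilon\in(0,1/8]$ such that*

$$\bar E\,Z(0,k)^{-2\varepsilon}\le Ce^{-ck}.\tag{5}$$

*Proof.* By (4), $\log Z(0,k)$ has exponential moments of small order. By superadditivity, $I$ exists and equals the supremum over $k$. It is finite by (4).

It suffices to find one $k$ with $\bar E\log Z(0,k)>0$. For that $k$ and small $\varepsilon$ we have $\bar EZ(0,k)^{-2\varepsilon}<1$. Then (4) and independence give (5).

Given $\tau_k=z$, the sum $Z(0,k)$ includes all alignments from $0$ to $z$ with $k$ steps. So (3) gives, for every event $\mathcal E$ about the labels of $(0,z]$,

$$\bar P(\tau_k=z,\ Z(0,k)\le t,\ \mathcal E)\le t\,P(\mathcal E).\tag{6}$$

Up to an exponentially small probability, $\tau_k$ takes one of the $O(k^2)$ values with $|z|\le Ck$. Thus $\bar P(Z(0,k)\le k^{-6})=O(k^{-4})$. The $L^2$ norm of $\log Z(0,k)$ is $O(k)$. By Cauchy–Schwarz, its negative part has mean at most $6\log k+o(1)$.

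Choose $\varphi,\psi:S\to[-1,1]$, centered under $f$ and $g$, with $\beta=\sum_{a,b}h(a,b)\varphi(a)\psi(b)>0$. Consider the band of cells within distance $k^{0.6}$ of the ray through the mean step. Let $T_z$ be the sum of $\varphi(X_i)\psi(Y_j)$ over the cells of $(0,z]$ in this band. Put $\mathcal E_z=\{T_z\ge\beta k/2\}$.

Under $P$, Hoeffding's inequality bounds all row sums of $\psi$ in the band by $k^{0.4}$, outside probability $Ce^{-ck^{0.2}}$. A second application, given $Y$, yields $P(\mathcal E_z)\le Ce^{-ck^{0.2}}$.

Under $\bar P$, the cells $\tau_1,\dots,\tau_k$ lie in the band with probability tending to one. Given such a $\tau$, the sum $T_{\tau_k}$ has mean $\beta k$. A term is correlated only with itself and with the term formed from the partners of its two labels. The variance is therefore $O(k^{1.6})$, and $\bar P(\mathcal E_{\tau_k})\to1$.

Now (6) gives $\bar P(Z(0,k)\le k^7)\to0$. Hence $\bar E\log Z(0,k)\ge(1-o(1))\log k$. ∎

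**Remark 4.3.** We fix this $\varepsilon$. For any $U\ge0$, Cauchy–Schwarz gives

$$\bar E\big(U/Z(i,j)\big)^\varepsilon\le C(\bar EU^{2\varepsilon})^{1/2}e^{-c(j-i)}.$$

The denominator may also be a product of two sums over disjoint ranges, with their total length in the exponent. If $\bar EU\le C$, then $\bar EU^{2\varepsilon}\le C$. We add such bounds using $(\sum a_i)^\varepsilon\le\sum a_i^\varepsilon$.

**Corollary 4.4 (Long alignments).** *Let $N_d$ be the total weight of the alignments that start at $0$ and have span at least $d$. Then $EN_d^{1-\varepsilon}\le Ce^{-cd}$. Consequently, the alignments of span at least $d$ in an $m\times n$ table have total weight at most $1$, outside $P$-probability $Cmne^{-cd}$.*

*Proof.* By monotone convergence we may also bound the span from above. Apply (3) with $\Phi=N_d^{-\varepsilon}$. Alignments with the same ends have the same span, so

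$$EN_d^{1-\varepsilon}\le C\sum_k\bar E\big[Z(0,k)^{-\varepsilon};|\tau_k|\ge d\big]\le C\sum_ke^{-ck}\bar P(|\tau_k|\ge d)^{1/2}\le Ce^{-cd}.$$

Sum over the starting cells and use Markov's inequality. ∎

**Lemma 4.5 (Forgetting).**

*(a) There are variables $q_t$ with $\bar Eq_t^\varepsilon\le C$ such that $Z(a,b)\le(1+q_t)Z(a,t)Z(t,b)$ for all $a\le t\le b$.*

*(b) Let $s'=s+L$. Outside probability $Ce^{-c\sqrt L}$, all $a\le s$ and $b\ge s'$ satisfy*

$$\left|\log\frac{Z(a,b)\,Z(s,s')}{Z(a,s')\,Z(s,b)}\right|\le Ce^{-c\sqrt L}.$$

*Proof.* Let $G(i,j)$ be the part of $Z(i,j)$ from alignments that meet $\tau$ only at their ends. Lemma 3.8 reduces it to a count, so $\bar EG(i,j)\le W_+$. For $i<t<j$, put

$$q_t(i,j)=\frac{G(i,j)}{Z(i,t)Z(t,j)},\qquad q_t=\sum_{i<t<j}q_t(i,j).$$

Remark 4.3 gives $\bar Eq_t(i,j)^\varepsilon\le Ce^{-c(j-i)}$. The alignments that miss $\tau_t$ contribute $\sum_{a\le i<t<j\le b}Z(a,i)G(i,j)Z(j,b)$ to $Z(a,b)$. Together with (4), this proves (a).

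For (b) we may assume that $L$ is large. The sum $Z(a,b)$ equals the sum of $\prod_pG(i_{p-1},i_p)$ over increasing index paths from $a$ to $b$. Call a path drawn in proportion to these weights a *bridge*. A bridge is a Markov chain. For $t\le b$, part (a) shows that from any index before $t$ it visits $t$ with probability at least $1/(1+q_t)$. By (4), it jumps from $i<t$ to $j>t$ with probability at most $q_t(i,j)$.

Let $d=\lfloor\sqrt L\rfloor$. Place $\lfloor L/(2d)\rfloor$ checkpoints in $(s,s')$, spaced $2d$ apart. At a checkpoint write $q_t=q_t'+q_t''$, where $q'_t$ contains the terms with $j-i\le d$.

The $q_t'$ are i.i.d., and $\bar P(q'_t\le C_1)\ge3/4$ for a constant $C_1$. Outside probability $Ce^{-cd}$, at least half the checkpoints have $q'_t\le C_1$, and the $q_t''$ sum to at most $e^{-cd}$. Fix segments with these two properties.

Take two independent bridges that start at or before $s$ and end at or after $s'$. With probability at least $1-2e^{-cd}$, neither crosses a checkpoint by a jump longer than $d$. Run both until they reach or pass the first checkpoint, then the second, and so on. Until a long jump occurs, each stage starts before its checkpoint. If $q'_t\le C_1$ there, both bridges visit it with conditional probability at least $(2+C_1)^{-2}$. So they are disjoint with probability at most $Ce^{-cd}$.

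Swap the tails of two paths at their first common index. This is a weight-preserving bijection from intersecting pairs $(a\to b,\ s\to s')$ to intersecting pairs $(a\to s',\ s\to b)$. In both families, the intersecting pairs carry all but a fraction $Ce^{-cd}$ of the weight. This proves (b). ∎

## 5 Role of the Dominant Label

A renewal theorem for the score needs increments that are not confined to a lattice. We cannot take this from the values $\log W$, which may lie on one. We obtain it from alignment counts.

Call a label pair $(a_*,b_*)$ *dominant* if $W(a_*,b_*)=W_+$. A *run* is a rectangle whose rows all carry $a_*$ and whose columns all carry $b_*$. Inside a run, the odds are constant and can be absorbed into the step law.

**Remark 5.1 (Counts in a run).** For every small $\delta>0$, there is $\delta'>0$ such that

$$\tilde\rho(z)=W_+\rho(z)e^{-\theta\cdot z},\qquad\theta=(\delta,\delta'),$$

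is a distribution. Indeed, its mass exceeds $1$ at $\delta'=0$ and decreases to $0$. Let $\mathcal C(z)$ be the count of the alignments from $0$ to $z$ under $\tilde\rho$. Inside a run, the alignments from $y$ to $y+z$ have total weight $W_+e^{\theta\cdot z}\mathcal C(z)$.

Let $\tilde\mu$ be the mean of $\tilde\rho$, and let $v_r$ be a cell nearest to $r\tilde\mu$. There is $c_1>0$ such that

$$\sqrt r\,\mathcal C(v_r-z)\to c_1\ \text{ for each fixed }z\in\mathbb Z^2,\qquad \mathcal C(z)\le C(1+|z|)^{-1/2}.\tag{7}$$

To see this, note that the differences of the support of $\tilde\rho$ generate $\mathbb Z^2$. By the local limit theorem (Bhattacharya and Ranga Rao, 1976, §22), the $k$-step probabilities equal the corresponding Gaussian density up to a uniform error $O(k^{-3/2})$. Values of $k$ farther than $\sqrt{|z|}\log|z|$ from $|z|/|\tilde\mu|$ contribute to $\mathcal C(z)$ less than any power of $1/|z|$. For the remaining $k$, the errors total $O(|z|^{-1}\log|z|)$, and the Gaussian terms form a Riemann sum that gives (7). The same theorem shows that $v_r$ and $v_r+(1,0)$ can both be reached in exactly $r$ steps when $r$ is large.

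**Lemma 5.2 (Small increments).** *For every small $\delta>0$, there are $r$ and two strings $\omega,\omega'$ of $r$ segments, each of positive probability, with the following property. For any $L\ge1$, put $L$ independent random segments on each side. Then, with probability at least $1/2$, replacing $\omega$ by $\omega'$ increases $\log Z(-L,r+L)$ by an amount in $[\delta/2,2\delta]$.*

*Proof.* Let $\omega$ and $\omega'$ fill the run $R=(0,v]$, with $v=v_r$ and $v=v_r+(1,0)$ respectively. Split each alignment that meets $R$ at its first cell $y$ and its last cell $v-y'$ in $R$. This gives

$$Z(-L,r+L)=W_+\sum_{y\in\mathbb N^2}\sum_{y'\in\mathbb Z_{\ge0}^2}\mathrm{In}(y)\,e^{\theta\cdot(v-y-y')}\mathcal C(v-y-y')\,\mathrm{Out}(y')+\mathrm{Rest}.$$

Here $\mathrm{In}(y)$ collects the factors before $y$, including the step into $y$. Likewise $\mathrm{Out}(y')$ collects the factors after $v-y'$. We define both for all $y,y'$ by extending the run as needed. They are independent of each other and do not depend on $v$. The term $\mathrm{Rest}$ comes from the alignments that avoid $R$.

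Split the alignments in $\mathrm{In}(y)$ at their last visit to some $\tau_i$ with $i\le0$. By (4),

$$\frac{\mathrm{In}(y)}{Z(-L,0)}\le\sum_{i=-L}^{0}\frac{U_i(y)}{Z(i,0)}.$$

The term $U_i(y)$ involves the odds only at cells outside $\tau$ and outside the run. So $\bar EU_i(y)\le1$ by Lemma 3.8. By Remark 4.3, the left side has $\varepsilon$-th moment at most $C$. Splitting at the first visit to some $\tau_j$ with $j>r$ gives the same bound for $\mathrm{Out}(y')/Z(r,r+L)$. Splitting at both visits gives it for $\mathrm{Rest}/(Z(-L,0)Z(r,r+L))$.

Put

$$\Xi=\sum_{y,y'}e^{-\theta\cdot(y+y')}\frac{\mathrm{In}(y)\,\mathrm{Out}(y')}{Z(-L,0)Z(r,r+L)}.$$

The term with $y=(1,1)$ and $y'=0$ shows that $\Xi\ge c$. The moment bounds give

$$\bar E\left|\frac{\sqrt r\,e^{-\theta\cdot v}Z(-L,r+L)}{W_+Z(-L,0)Z(r,r+L)}-c_1\Xi\right|^\varepsilon\le C\sum_{y,y'}e^{-\varepsilon\theta\cdot(y+y')}\big|\sqrt r\,\mathcal C(v-y-y')-c_1\big|^\varepsilon+C\big(\sqrt r\,e^{-\theta\cdot v}\big)^\varepsilon,$$

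where the expectation is over the outer segments.

By (7), $\sqrt r\,\mathcal C(v-z)\le C(1+|z|)^{1/2}$. The right side does not depend on $L$, and it tends to zero by dominated convergence. The variable $\Xi$ is the same for $\omega$ and $\omega'$. So the ratio of the two full sums tends to $e^{\theta\cdot(1,0)}=e^\delta$ in probability, uniformly in $L$. Take $r$ large. ∎

## 6 Convergence to an Exponential Tail

**Preliminaries 6.1.** Let $x\to\infty$. A quantity is *negligible* if it is $O(x^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $U\approx U'$ if $|U/U'-1|$ has a negligible bound w.o.p.

Put $L=\lfloor\sqrt x\rfloor$, $k_0=\lceil c_0x\rceil$ and $k_1=\lfloor C_0x\rfloor$. Here $c_0<1/I$ is a small constant and $C_0>1/I$ is a large one. All estimates are uniform in $k\le k_1$.

We now plant only $\tau_{-k},\dots,\tau_0$, and draw the labels beyond both ends from the priors. Using the same segments and flanking labels for every $k$ puts all these models on one probability space.

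Let $Z_v^{(k)}$ be the total weight of the alignments in $\mathbb Z^2$ that meet the planted cells and end at $v$. Put $F_k=\sum_vZ^{(k)}_v$ and $H_k=\sup_v(\kappa*Z^{(k)})_v$. Splitting at the first and last planted cell gives

$$Z_v^{(k)}=\sum_{-k\le i\le j\le0}\ \sum_uA_i(u)\,Z(i,j)\,B_j(v).\tag{8}$$

Here $A_i(u)$ is the weight of the alignments from $\tau_{-k}+u$ to $\tau_i$ with no other planted cell. Similarly, $B_j(v)$ is the weight of those from $\tau_j$ to $v$ with no other planted cell, divided by $W(\tau_j)$. The variables $B_j(v)$ do not depend on $k$.

**Lemma 6.2 (Free ends).**

$$\bar E\Big(\frac{B_j(v)}{Z(j,0)}\Big)^\varepsilon\le Ce^{-c(|j|+|v|)},\qquad \bar E\Big(\frac{A_i(u)}{Z(-k,i)}\Big)^\varepsilon\le Ce^{-c(k+i+|u|)}.$$

*Proof.* Reversing both sequences exchanges the two claims, up to bounded factors. We prove the first.

Lemma 3.8 gives $\bar E[B_j(v)\mid\tau]\le1$. So Remark 4.3 settles the case $|v|\le C_1|j|$, for any constant $C_1$. In the other case it suffices to show $\bar EB_j(v)^{2\varepsilon}\le Ce^{-c|v|}$.

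If $C_1$ is large, then $|\tau_j|\le|v|/4$ outside probability $Ce^{-c|v|}$. Fix such a $\tau$. Split each alignment at its first cell $y$ with $|y|>|v|/4$. This cell has a positive coordinate.

If $|y|>|v|/2$, the alignment has a step longer than $|v|/4$. These alignments have count at most $Ce^{-c|v|}$, and Lemma 3.8 bounds their mean weight by this count.

There are $O(|v|^2)$ other cells $y$. For each of them, the part before $y$ has mean at most $1$. The labels in positive rows are independent of all of $Y$, and those in positive columns are independent of all of $X$. So the labels from $y$ onward have the same law as under $P$. The part from $y$ onward is thus bounded by a copy of $N_{|v|/2}$. Cauchy–Schwarz and Corollary 4.4 complete the proof, since $4\varepsilon\le1-\varepsilon$. ∎

**Corollary 6.3 (Shape of a hit).** *Define*

$$b_L(v)=\sum_{j=-L}^0\frac{Z(-2L,j)}{Z(-2L,0)}B_j(v),\qquad\Theta_L=\frac{\sup_v(\kappa*b_L)(v)}{\sum_vb_L(v)}.$$

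*(a) W.o.p., $W_-Z(-k,0)\le H_k\le F_k\le e^{(\log x)^2}Z(-k,0)$.*

*(b) W.o.p., the terms of (8) with $\max(k+i,|j|,|u|,|v|)>L$, summed also over $v$, form a negligible multiple of $Z(-k,0)$.*

*(c) For $k\ge k_0$, we have $F_k\approx a_{k,L}\,Z(-k,0)\sum_vb_L(v)$ and $H_k\approx\Theta_LF_k$. The factors $a_{k,L}$ and $b_L$ do not depend on segments $-k+2L+1,\dots,-2L$.*

*(d) $\Theta_L$ converges almost surely to a variable $\Theta\in(0,1]$.*

*Proof.* By (4), $Z(i,j)\le Z(-k,0)/(Z(-k,i)Z(j,0))$. Lemma 6.2 and Markov's inequality now give (b) and the upper bound in (a). The alignments from $\tau_{-k}$ to $\tau_0$ give the lower bound.

For $i\le-k+L$ and $j\ge-L$, apply Lemma 4.5(b) on $[-k+L,-k+2L]$ and on $[-2L,-L]$. This yields

$$\frac{Z(i,j)}{Z(-k,0)}\approx\frac{Z(i,-k+2L)}{Z(-k,-k+2L)}\cdot\frac{Z(-2L,j)}{Z(-2L,0)}.$$

Inserting this in (8) and using (a) and (b) proves (c).

By Lemma 4.5(b) and Borel–Cantelli, $Z(a,j)/Z(a,0)$ converges almost surely as $a\to-\infty$. It is at most $1/Z(j,0)$, and $\sum_{j,v}B_j(v)/Z(j,0)$ is finite by Lemma 6.2. So $b_L$ converges in $\ell^1$. Since $b_L(0)\ge1$, part (d) follows. ∎

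**Lemma 6.4 (Linear growth).** *Let $S_k$ be $\log Z(-k,0)$, $\log F_k$ or $\log H_k$. W.o.p., all $k,k'\le k_1$ satisfy $S_k=Ik+o(x)$ and*

$$|S_k-S_{k'}-I(k-k')|\le o(1)\,|k-k'|+C(\log x)^6.$$

*Proof.* By Lemma 4.5(a), w.o.p. cutting a sum $Z(a,b)$ at any index in $[-k_1,0]$ changes its logarithm by at most $(\log x)^2$. Cut a range of length $d$ into pieces of length $b=\lceil(\log x)^3\rceil$ and a remainder.

By (4) and (5), w.o.p. the logarithm for each piece is at most $Cb$ in absolute value. The full pieces are i.i.d. with mean $(I+o(1))b$. Truncate them at $\pm Cb$, which changes the mean negligibly. By Hoeffding's inequality, their sum deviates from its mean by at most $C\sqrt{db}\log x$ w.o.p.

A union bound gives $|\log Z(i,j)-I(j-i)|\le o(1)(j-i)+C(\log x)^6$ for all ranges in $[-k_1,0]$. One more cut and Corollary 6.3(a) give the claim. ∎

**Lemma 6.5 (Renewal).** *Let $(S_k,\vartheta)$ be $(\log F_k,1)$ or $(\log H_k,\Theta_L)$. Let $\phi(y)=e^{-y}\mathbf 1\{y>y_0\}$ for a fixed real $y_0$. Then*

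$$\sum_{k=k_0}^{k_1}\bar E\big[\vartheta\,\phi(S_k-x)\big]=\frac{\bar E\vartheta}{I}\int\phi+o(1).$$

*Proof.* **Step 1: test functions.** Call a continuous function *admissible* if it is $O(1/(1+y^2))$ and its Fourier transform has compact support. The function

$$\Big(\frac{\sin y}{y}\Big)^2+\Big(\frac{\sin(y+1)}{y+1}\Big)^2$$

is admissible and is at least $c/(1+y^2)$.

The given $\phi$ lies between two Schwartz functions whose integrals are arbitrarily close. Approximate these in the Schwartz topology by functions with compactly supported transform. Then add or subtract a small multiple of the displayed function. This places $\phi$ between admissible functions with arbitrarily close integrals. Since $\vartheta\ge0$, we may assume that $\phi$ is admissible, with $\hat\phi$ supported in $[-s_0,s_0]$.

**Step 2: characteristic functions.** Take $r$ from Lemma 5.2 for some $\delta\le1/s_0$. In $[-k+2L,-2L]$, place $J\ge c\sqrt x$ non-overlapping ranges $[p-L,p+r+L]$. Call segments $p+1,\dots,p+r$ the *window* of the range. Two applications of Lemma 4.5(b) give, for $a\le p-L$ and $b\ge p+r+L$,

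$$Z(a,b)\approx Z(p-L,p+r+L)\,\frac{Z(a,p)\,Z(p+r,b)}{Z(p-L,p)\,Z(p+r,p+r+L)}.$$

Apply this to the ranges in turn, and use Corollary 6.3(c). W.o.p. and up to a negligible error, $S_k$ is the sum of the $J$ variables $\xi_p=\log Z(p-L,p+r+L)$ and a term that depends on no window. The factor $\vartheta$ depends on no window either.

Condition on everything outside the windows. The $\xi_p$ become independent, and their conditional characteristic functions are i.i.d. Let $\xi'_p$ arise from $\xi_p$ by resampling its window. Jensen's inequality gives

$$\big|\bar E[\vartheta e^{isS_k}]\big|\le\big(\bar E\cos s(\xi_p-\xi_p')\big)^{J/2}+\text{negligible},\qquad |s|\le s_0.$$

By Lemma 5.2, $\xi'_p-\xi_p\in[\delta/2,2\delta]$ with probability bounded below independently of $L$. So the base is at most $1-cs^2$. With $T=x^{1/5}$, the right side is negligible for $1/T\le|s|\le s_0$.

**Step 3: smoothing.** Let $\chi$ be a Schwartz function with $\hat\chi=1$ on $[-1,1]$, and put $\chi_T(y)=\chi(y/T)/T$. The transform of $\phi-\phi*\chi_T$ is supported in $1/T\le|s|\le s_0$. By Fourier inversion and Step 2, replacing $\phi$ by $\phi*\chi_T$ changes the sum negligibly.

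Write $(\phi*\chi_T)(y)=T^{-1}\Phi_T(y/T)$, where $\Phi_T(y)=\int\phi(u)\chi(y-u/T)\,du$. Then $\Phi_T\to\chi\int\phi$ uniformly. Splitting the integral at $|u|=T|y|/2$ shows that $|\Phi_T(y)|\le C/(1+y^2)$.

On the event of Lemma 6.4, there is $k_*\sim x/I$ with $S_{k_*}-x=o(T)$. For $u=(k-k_*)/T$, we have $(S_k-x)/T=Iu+o(1)(1+|u|)$. Dominated convergence of Riemann sums gives, uniformly on this event,

$$\frac1T\sum_{k=k_0}^{k_1}\Phi_T\Big(\frac{S_k-x}{T}\Big)\to\int\phi\cdot\int\chi(Iu)\,du=\frac1I\int\phi.$$

Outside the event the left side is $O(x)$. Multiply by $\vartheta$ and take expectations. ∎

**Theorem 6.6 (Exponential tails).** *Put $K=\bar E\Theta/I>0$. As $x\to\infty$, uniformly over $m,n\ge x^4$ with $mn\le e^x/x^4$,*

$$P(\log F>x)\sim\frac{mn}{I}e^{-x},\qquad P(\log H>x)\sim Kmn\,e^{-x}.$$

*Proof.* Let $(M,M_k)$ be $(F,F_k)$ or $(H,H_k)$. Call an alignment *short* if its span is less than $x^2$, and let $F'$ be the total weight of the short alignments. Let $\mathcal G=\{F-F'\le1\}$. By Corollary 4.4, $P(\mathcal G^c)=o(mne^{-x})$. Two applications of (3) give

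$$P(M>e^x)=\sum_{\tau\text{ short}}\rho(\tau)\,E_\tau\frac{\mathbf 1\{M>e^x\}}{F'},\tag{9}$$

$$P(M>e^x,\mathcal G)=\sum_\tau\rho(\tau)\,E_\tau\frac{\mathbf 1\{M>e^x,\mathcal G\}}{F}.\tag{10}$$

We use (9) for the lower bound and (10) for the upper bound. Group the $\tau$ by their last cell and their number $k$ of steps. Each group is a $\bar P$-expectation, restricted to the $\tau$ that occur in the sum. The integrand in (10) is at most $e^{-x}$.

*Large $k$.* Since $F\ge W_-Z(-k,0)$, inequality (5) bounds a group in (10) by $Ce^{-(1-2\varepsilon)x-ck}$. For $C_0$ large, the groups with $k>k_1$ contribute $o(mne^{-x})$.

*Background.* Let $D$ be the total weight of the short alignments in the table that avoid $\tau$. Lemma 3.8 gives $E_\tau D\le mnx^2\le e^x/x^2$. So $D\le e^x/\sqrt x$ outside probability $x^{-3/2}$. Only $O(x)$ values of $k$ remain, so we may assume this bound at a cost of $o(mne^{-x})$. Then

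$$F'\le F_k+o(e^x),\qquad\text{and on }\mathcal G,\quad M\le M_k+o(e^x).$$

*Small $k$.* For $k<k_0$ and $c_0$ small, (4) and Corollary 6.3(a) give $M_k\le e^{x/2}$ w.o.p. These groups contribute $o(mne^{-x})$ to (10).

*Boundary.* A fraction $O(x^{-2})$ of the last cells lie within distance $x^2$ of the boundary of the table. They also contribute $o(mne^{-x})$ to (10).

*Main term.* In every other group, $\tau$ has span at most $x^2/2$ w.o.p. By Corollary 6.3(b), the alignments that meet $\tau$ and leave the table carry a negligible fraction of $M_k$. By Corollary 6.3(a,b) and the decay of $\kappa$, the supremum defining $H_k$ is attained in the table. Hence w.o.p.

$$M\ge(1-o(1))M_k,\qquad F\ge(1-o(1))F_k.$$

Fix $\zeta>0$. Outside the discarded events, the integrand in (9) is at least $(1-o(1))\mathbf 1\{M_k>e^{x+\zeta}\}/F_k$. The integrand in (10) is at most $(1+o(1))\mathbf 1\{M_k>e^{x-\zeta}\}/F_k$. Both bounds are $O(e^{-x})$. With $y_0=\pm\zeta$ in Lemma 6.5,

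$$\frac{\mathbf 1\{M_k>e^{x+y_0}\}}{F_k}=e^{-x}\,\frac{M_k}{F_k}\,\phi(\log M_k-x).$$

Corollary 6.3(c) gives $M_k/F_k\approx\vartheta$. Sum over $k$ by Lemma 6.5, and then over the $(1-o(1))mn$ last cells. Finally use $\bar E\Theta_L\to\bar E\Theta$ and let $\zeta\to0$. ∎

## 7 Convergence to the Gumbel Law

Distant parts of the table are dependent when they share rows or columns. One unusual stretch of $X$ could in principle score well against many parts of $Y$. The division by the label priors prevents this, through (2).

**Theorem 7.1 (Limit laws).** *Let $m,n\to\infty$ with $\min(m,n)\ge(\log mn)^{16}$.*

*(a) For every real $y$,*

$$P\big(\log H\le\log(Kmn)+y\big)\to\exp(-e^{-y}).$$

*(b) There are constants $\beta_{m,n}\sim I^{-1}\log(mn)$ such that, for every real $s$,*

$$E\exp\Big(is\Big(\frac F{mn}-\beta_{m,n}\Big)\Big)\to\exp\Big(\frac1I\int_0^\infty\big(e^{ist}-1-ist\mathbf 1\{t\le1\}\big)\frac{dt}{t^2}\Big).$$

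*The limit is a stable law of index one.*

*Both limits also hold in probability when we condition on $X$. So they apply to a typical fixed query sequence.*

*Proof.* Put $x=\log(mn)$ and $\ell=\lceil x^5\rceil$. Cut the table into $m'n'$ tiles $Q$ of size $\ell\times\ell$ and two leftover strips, where $m'=\lfloor m/\ell\rfloor$ and $n'=\lfloor n/\ell\rfloor$. Write $F(Q)$ and $H(Q)$ for the values computed within $Q$.

**Step 1: reduction to tiles.** With probability tending to one, the alignments of span at least $x^2$ weigh at most $1$ in total, by Corollary 4.4. With probability tending to one we also have $F\sup_{|z|\ge x^2}\kappa(z)\le1$, because $EF\le(mn)^2$. Discard both kinds of terms.

What remains of $(\kappa*Z)_v$ has mean at most $Cx^2$, and it involves only cells within distance $2x^2$ of $v$. These cells lie in one tile for all but $O(mnx^{-3})$ cells $v$. The exceptional $v$ contribute a total of mean $O(mn/x)$. Hence

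$$H=\max_QH(Q)+o_P(mn),\qquad F=\sum_QF(Q)+o_P(mn).\tag{11}$$

**Step 2: decoupling.** For fixed $t>0$ and $s$, let $d_Q$ be either $-\mathbf 1\{H(Q)>tmn\}$ or $e^{isF(Q)/(mn)}-1$. In both cases $|1+d_Q|\le1$ and $|d_Q|\le CF(Q)/(mn)$. By (2), both $E[|d_Q|\mid X]$ and $E[|d_Q|\mid Y]$ are at most $\eta=C\ell^3/(mn)$.

Let $d_1,\dots,d_{m'}$ belong to the first column of tiles, and put $\Delta=E[\prod_a(1+d_a)\mid X]-1$. Given $X$, the columns of tiles are i.i.d., so

$$E\Big[\prod_Q(1+d_Q)\,\Big|\,X\Big]=(1+\Delta)^{n'}.$$

We bound three errors.

- Since $|\Delta|\le m'\eta$, we have $n'|\Delta|^2=O(\ell^3/n)$.
- We have $|\prod_a(1+d_a)-1-\sum_ad_a|\le\sum_{a<a'}|d_a||d_{a'}|$. The $d_a$ are independent given $Y$, so $n'$ times the mean of this error is at most $n'(m'\eta)^2=O(\ell^3/n)$.
- The variables $E[d_a\mid X]$ are i.i.d. So $n'\sum_aE[d_a\mid X]$ has variance at most $(n')^2m'\eta^2=O(\ell^3/m)$.

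All three tend to zero. Therefore

$$E\Big[\prod_Q(1+d_Q)\,\Big|\,X\Big]=\exp(m'n'\,Ed_Q)+o_P(1).\tag{12}$$

**Step 3: the hybrid score.** Theorem 6.6, applied to one tile, gives $m'n'P(H(Q)>tmn)\to K/t$. By (11) and (12), $P(H\le tmn\mid X)\to e^{-K/t}$ in probability. Taking $t=Ke^y$ proves (a).

**Step 4: the Forward score.** Let $\Lambda$ be $m'n'$ times the law of $F(Q)/(mn)$. Theorem 6.6 gives $\Lambda(t,\infty)\to1/(It)$ for every $t>0$. It also gives $\Lambda(t,\infty)\le C/t$ for $\ell^{-2}\le t\le1$. By (2), $\int t\,d\Lambda\le\ell$. Hence $\int_0^\zeta t^2d\Lambda\le C\zeta+O(1/\ell)$ for $0<\zeta\le1$.

It follows that the integral of $e^{ist}-1-ist\mathbf 1\{t\le1\}$ against $\Lambda$ converges to the exponent in (b). By (11) and (12), the limit in (b) holds with $\beta_{m,n}=\int_0^1t\,d\Lambda$.

It remains to evaluate the centering. By (3),

$$\beta_{m,n}=\frac{1+o(1)}{\ell^2}\sum_{\tau\subset Q}\rho(\tau)\,P_\tau\big(F(Q)\le e^x\big).$$

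Under $P_\tau$, we have $W_-Z(-k,0)\le F(Q)\le F_k+D'$, where $E_\tau D'\le\ell^3$ by Lemma 3.8. Nearly all $\tau$ with $k\le k_1$ that end in $Q$ lie in $Q$. By Lemma 6.4, each $k\le(1-\zeta)x/I$ contributes $1-o(1)$, and each $k$ between $(1+\zeta)x/I$ and $k_1$ contributes $o(1)$. By (5), all $k>k_1$ together contribute $o(1)$. So $\beta_{m,n}\sim x/I$. ∎

## 8 Losing the Law with Other Scores

The limit law needs both the sum over alignments and the label priors. We first replace the sum by a maximum.

**Theorem 8.1.** *There is $\lambda>1$ such that $P(\log V>x)\le Cmn\,e^{-\lambda x}$ for all $m,n$ and $x\ge0$.*

*Proof.* Call an alignment *reduced* if it never crosses a $3\times3$ run by the step $(1,2)$ followed by the step $(2,1)$. Exchanging two such steps preserves the weight and increases the sum of the row indices. So some alignment of maximal weight is reduced.

A weight above $e^x$ requires $k+1\ge x/\log W_+$. Under $\bar P$, disjoint pairs of consecutive segments form the excluded pattern independently, with some probability $p>0$. Using the density $W(\gamma)$ of $P_\gamma$, we get

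$$P(V>e^x)\le e^{-x}\sum_{\gamma:\ k+1\ge x/\log W_+}\rho(\gamma)P_\gamma(\gamma\text{ is reduced})\le mn\,e^{-x}\sum_{k+1\ge x/\log W_+}(1-p)^{\lfloor k/2\rfloor}.$$

The last sum is at most $Ce^{-cx}$. ∎

In this model, the Viterbi half of Eddy's conjecture can therefore hold only as an approximation.

**Example 8.2.** Replace the odds by $W(a,b)=w(a)$, where $w>0$ is not constant and $\sum_af(a)w(a)=1$. The odds still have mean one, but the second identity in (1) fails. Some labels of $X$ now gain weight against every $Y$.

We have $Z_{(i,j)}\le Z'_i$, where $Z'_i$ is the same sum with the restriction on columns removed. This sum does not depend on $j$, and $EZ_i'\le m$. So $EH\le Cm^2$. For $n=m^2$ we get $H/(mn)\to0$ in probability, and Theorem 7.1(a) fails. Conservation of probability on average is therefore not enough.

## 9 Conclusions

For position-independent log-odds weights and fixed gap probabilities, the hybrid score follows the Gumbel law with $\lambda=1$ that Yu and Hwa predicted. The Forward score has the tail $mne^{-x}/I$, and the Forward sum has a stable limit law. No non-lattice assumption is needed.

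Alignment counts enter twice. They bound the weight of alignments that leave a true match, and on runs of a dominant label they produce arbitrarily small increments of the score.

The results are asymptotic and give no finite-length corrections. They do not cover position-specific profiles or multi-hit scores, for which Eddy also stated his conjecture. They also do not give a limit law for the gapped Viterbi score.
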